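# Holding Out Records to Debias Synthetic Data: Minimax Rates for a Regression Coefficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic data can be debiased by comparing their generator with the original records along an influence curve. Theory asks that those records be withheld from training, which is costly. We ask how many must actually be withheld.

Suppose a generator is trained once, by an unknown algorithm, on all but $n_0$ of $n$ records, and has expected Kullback–Leibler error at most $r^2$. We study the covariate-adjusted regression coefficient of a bounded outcome on a binary exposure. The conditional means lie in a class of polynomial sup-norm entropy, with associated estimation rate $\rho$. For $n^{-1/2}\le r\le\rho$, we attain an error of order
$$n^{-1/2}+r^2+\rho\min(r,n_0^{-1/2}).$$
For separable Hölder functions, no procedure has a smaller order of worst-case error, even if it knows the fitted generator completely. In that model, when $r=O(n^{-1/4})$ but $\sqrt n\,r\rho\to\infty$, a hold-out of order $n\rho^2$ is necessary and sufficient for root-$n$ estimation. When $n_0=0$, the displayed rate is attained without any split, by learning the influence curve from $n$ synthetic records. Using far more synthetic records can destroy consistency. We also determine the minimax rate for ordinary Hölder classes with uniform covariates.

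## 1 Introduction

Estimators computed on the output of a deep generative model (DGM) inherit the slow convergence of that model. Decruyenaere et al. (2024) address this by shifting the synthetic data until the generator's efficient influence curve (EIC) averages to zero over the original records. Their argument calls for a generator that converges faster than $n^{-1/4}$. It also calls for sample splitting, so that the records used for the shift were not used for training.

The second requirement is awkward. Cross-fitting means training several DGMs, and a single even split takes half of the data away from the generator. Decruyenaere et al. omit splitting from their experiments and leave an economical version of it open.

We treat the amount of splitting as a resource. *If the generator is trained only once, how many records must be kept from it?* The question matters most when the generator is more accurate than any regression the data holder could fit, for instance because of pretraining. The generator then carries information that cannot be discarded, but it may also have overfitted.

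**Related work.** Splitting can be avoided under entropy conditions (see Chernozhukov et al., 2018; Chen and Chiang, 2026) or when the training algorithm is stable (Chen et al., 2022). Newey and Robins (2018) and McGrath and Mukherjee (2022) quantify its benefit for particular estimators. These results do not say whether *every* procedure needs it.

The closest lower bounds are the structure-agnostic ones of Balakrishnan et al. (2023) and Bonvini et al. (2024). There the black-box fit is independent of the data, which corresponds to $n_0=n$ here. Robins et al. (2008, 2009) give the Hölder rates when no black box is available. Gu (2026) studies the optimal use of a learner that the statistician fits on a split sample. For synthetic data, Wang et al. (2026) calibrate a generator to a root-$n$ consistent real-data estimate. In the regimes of most interest here, no such estimate exists.

**Contributions.** For the regression coefficient with binary exposure and bounded outcome, we find the minimax error as a function of the hold-out size, up to constants, in two smoothness models. To our knowledge, these are the first bounds showing that root-$n$ debiasing of a black box can require sample splitting, whatever the estimator, and identifying how much. The lower bound transports one posterior distribution onto another. This produces an overfitted generator that cannot be reliably distinguished from a perfect one.

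Section 3 gives two corrections for general smooth parameters with bounded EIC. One uses a small hold-out and the other uses no split. Section 4 presents the lower bound, Section 5 applies it to the two models, and Section 6 discusses limitations. Proofs are in the appendix.

## 2 Notation and Set-Up

Let $O_1,\dots,O_n$ be independent draws from $P$. A fixed set $H$ of $n_0$ records is held out, with $0\le n_0\le n$. For convenience, $n$ and $n_0$ are even, and $0^{-1/2}=\infty$. A possibly randomised training algorithm $G$ maps the other records to a distribution $\widehat P$. Our only assumption on $G$ is
$$E\,\mathrm{KL}(\widehat P\,\|\,P)\le r^2. \tag{1}$$

We write $Qf=\int f\,dQ$ and $\|f\|_Q^2=Qf^2$. The empirical distributions of all records and of those in a set $I$ are $\mathbb P_n$ and $\mathbb P_I$. Constants in $\lesssim$ and $\asymp$ never depend on $n$, $n_0$ or $r$.

The parameter $\theta$ has EIC $\phi$ at $P$, and $\phi_Q$ denotes the curve computed from a distribution $Q$. We assume that $|\phi|,|\phi_Q|\le B$ and that, for all $Q$,
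$$|\theta(Q)-\theta(P)-Q\phi|\le B\,\mathrm{KL}(Q\|P),\qquad \|\phi_Q-\phi\|_P^2\le B\,\mathrm{KL}(Q\|P). \tag{2}$$

**Population mean.** Here $\phi_Q-\phi$ is constant, so splitting is never needed.

**Linear regression coefficient.** Let $O=(X,A,Y)$ with $A\in\{-1,1\}$ and $|Y|\le1$. Put $a_Q=E_Q(A|X)$, $\mu_Q=E_Q(Y|X)$ and
$$\Gamma(Q)=Q\{(A-a_Q)(Y-\mu_Q)\},\qquad V(Q)=Q(A-a_Q)^2,\qquad \theta(Q)=\frac{\Gamma(Q)}{V(Q)},$$
with $0/0=0$. No linear model is assumed. We require $V(P)\ge v_0$ for a known $v_0\in(0,1/2]$. Define
$$\Phi(a,\mu,t,v)=\{A-a(X)\}\,[\,Y-\mu(X)-t\{A-a(X)\}\,]/v .$$
Then $\phi_Q=\Phi(a_Q,\mu_Q,\theta(Q),V(Q)\vee v_0)$ and $\phi=\phi_P$ satisfy (2); see Appendix A.1.

Provided $V(\widehat P)>0$, adding $b\{A-a_{\widehat P}(X)\}$ to the synthetic outcomes turns the generator's coefficient into $\theta(\widehat P)+b$ (Decruyenaere et al., 2024). Our task is therefore to choose $b$.

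## 3 Methodology

Let $g$ be a bounded approximation to $\phi$, and take $b=(\mathbb P_n-\widehat P)g$. With $R=\theta(\widehat P)-\theta(P)-\widehat P\phi$,
$$\theta(\widehat P)+b-\theta(P)=\mathbb P_n\phi+R+(\mathbb P_n-P)(g-\phi)+(P-\widehat P)(g-\phi). \tag{3}$$
The first term is the error of an efficient estimator, and $E|R|\le Br^2$. The last two terms pull in opposite directions. The choice $g=\phi_{\widehat P}$ makes the fourth term of order $r^2$, but exposes the third to overfitting. A cruder curve with error $\rho$ can be protected from overfitting, but raises the fourth term to $r\rho$.

We measure a correction by its excess error
$$\mathrm{Ex}(b)=E\,\bigl|\theta(\widehat P)+b-\theta(P)-\mathbb P_n\phi\bigr| .$$
The debiased generator is asymptotically efficient when $\mathrm{Ex}(b)=o(n^{-1/2})$.

### 3.1 Debiasing with a small hold-out

Divide the records into halves $I_1,I_2$, each containing half of $H$. Let $g_j$ be a *pilot* estimate of $\phi$, fitted outside $I_j$ by any inexpensive method. For $\lambda\in\{0,1\}$, with $\lambda=0$ if $n_0=0$, set
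$$b_\lambda=\frac12\sum_{j=1}^2\Bigl[(\mathbb P_{I_j}-\widehat P)g_j+\lambda\,(\mathbb P_{I_j\cap H}-\widehat P)(\phi_{\widehat P}-g_j)\Bigr].$$
The held-out records only have to average the difference between two curves, which has small variance. This is the control variate principle, also used in prediction-powered inference (Angelopoulos et al., 2023).

**Theorem 1.** *Assume (1), (2), $|g_j|\le B$ and $E\|g_j-\phi\|_P^2\le\rho^2$. Then, with constants depending only on $B$,*
$$\mathrm{Ex}(b_0)\lesssim r^2+r\rho+\frac{\rho}{\sqrt n},\qquad \mathrm{Ex}(b_1)\lesssim r^2+\frac{r+\rho}{\sqrt{n_0}}.$$

If $r=o(n^{-1/4})$ and $\rho\to0$, however slowly, then $b_1$ is efficient with $n_0\asymp n(r+\rho)$. One generator, trained on all but a vanishing fraction of the records, thus suffices.

### 3.2 Debiasing without any split

The correction $b_0$ needs no hold-out, but still cross-fits the pilot. This too can be avoided. Train the generator on all records, draw $k$ auxiliary records from it, and fit $g$ on those records alone. Set $b_{\rm syn}=(\mathbb P_n-\widehat P)g$.

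**Theorem 2.** *Assume (1), (2), and that this $g$ satisfies $|g|\le B$ and $E\|g-\phi\|_P^2\le\rho^2$. Then, with a constant depending only on $B$,*
$$\mathrm{Ex}(b_{\rm syn})\lesssim\rho\,\omega+\omega^2,\qquad\omega^2=\frac1n+\Bigl(1+\frac kn\Bigr)r^2 .$$

No Donsker or stability condition is placed on either algorithm. The auxiliary records carry at most $kr^2$ nats of information about the original data, so the argument of Russo and Zou (2016) and Xu and Raginsky (2017) applies. For $k=n$ this information may diverge, yet the third term of (3) obeys the same bound as the fourth, up to $\rho/\sqrt n+1/n$.

It may seem that a larger $k$ can only reduce Monte Carlo error. The next result shows that the term $kr^2/n$ is real, up to a logarithm.

**Proposition 3.** *There is a $P$ with regression coefficient $1/2$ with the following property. For each $\gamma\in[n^{-2},1/2]$, some algorithm trained on all records satisfies (1) with $r^2=\gamma\log(4n^5)$, and:*

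*(a) the in-sample shift of Decruyenaere et al., computed with the generator's exact conditional means, yields a coefficient that tends to $0$ in probability;*

*(b) for each $k\le n^3$, some learner with $\rho\le1/n$ gives $\theta(\widehat P)+b_{\rm syn}$ an absolute bias $\gtrsim\min(1,k\gamma/n)$.*

For $\gamma=n^{-2}$, the generator's coefficient has error $o_p(n^{-1/2})$ before the shift in (a), and is inconsistent after it.

### 3.3 Properties

From now on, $\theta$ is the regression coefficient and $n^{-1/2}\le r\le1$. For a model $\mathcal P$, define
$$\mathcal R(\mathcal P)=\inf_T\ \sup_{(P,G)}\ E\,|T-\theta(P)| .$$
The supremum is over pairs with $P\in\mathcal P$ that satisfy (1). The estimator $T$ may be randomised. It knows $\mathcal P$, $r$, $H$, all $n$ records and the whole distribution $\widehat P$, but it cannot inspect or rerun $G$. Any post-processing of the generator, followed by any analysis of any number of synthetic records, is such an estimator.

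For a class $\mathcal F$ of $[-1,1]$-valued functions, let $\mathcal P(\mathcal F)$ consist of all $P$ with $a_P,\mu_P\in\mathcal F$ and $V(P)\ge v_0$. Write
$$\mathcal E(\rho)=\min(r,\rho)^2+\rho\min(r,\rho,n_0^{-1/2}).$$

**Corollary 4.** *Suppose that for every $\epsilon\in(0,1]$, $\mathcal F$ has a sup-norm $\epsilon$-net of log-cardinality $\lesssim\epsilon^{-p}$. With $\rho=n^{-1/(2+p)}$,*
$$\mathcal R(\mathcal P(\mathcal F))\lesssim n^{-1/2}+\mathcal E(\rho).$$
*If $r\le\rho$, one of $b_0,b_1$ attains this bound with least squares pilots. If also $n_0=0$, so does $b_{\rm syn}$ with $k=n$.*

**Practical implications.** Synthetic draws play two roles in the correction. Once $g$ is fixed, $\widehat Pg$ may be approximated with as many fresh draws as desired. The draws used to *learn* $g$ are different: without a hold-out, their number should be kept of order $n$ unless more is known about the algorithms. Computing $b_{\rm syn}$ requires no conditional sampling from the DGM.

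## 4 Lower bound

We now ask whether a cleverer procedure could detect overfitting and undo it. Let $P_0$ make $X$ uniform on a unit cube and $A,Y$ independent fair signs, independent of $X$. Write $\|\cdot\|_2$ for the Lebesgue $L_2$ norm. For $|f|\le1/4$, let $P_f$ have density $1+f(x)(a+y)$ relative to $P_0$. Both conditional means equal $f$, and
$$\theta(P_f)=-\frac{\|f\|_2^2}{1-\|f\|_2^2},\qquad \mathrm{KL}(P_f\|P_{f'})\le\chi^2(P_f\|P_{f'})\le4\|f-f'\|_2^2. \tag{4}$$

We take $f=th_z$, with amplitude $t$ and shape $h_z$. Under the prior $\pi$, the finitely many coordinates of $z$ are independent standard normals truncated to $[-1,1]$. Suppose that, for some $D,c_*>0$,
$$|h_z|\le1,\qquad\|h_z-h_{z'}\|_2^2\le\frac{2|z-z'|^2}{D},\qquad E_\pi\bigl|\|h_z\|_2^2-c_*\bigr|\le\frac2{\sqrt D}. \tag{5}$$
Let $M_t^N=\int P_{th_z}^{\otimes N}\,d\pi(z)$.

**Theorem 5.** *Assume (5), $0<\tau\le1/4$ and $n\tau^2\le D/64$. Let $\mathcal P$ contain every $P_{th_z}$ with $0\le t\le\tau$, and the laws with $P_0$-density $1+t\,ay$ for $0\le t\le1/2$. Then $\mathcal R(\mathcal P)\ge1/(8\sqrt n)$, and the following hold.*

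*(a) If $0\le t\le\min(\tau,r/2)$ and $\mathrm{TV}(M^n_t,M^n_0)\le1/2$, then $\mathcal R(\mathcal P)\ge c_*t^2/6$.*

*(b) Let $\delta=\min(\tau,r,n_0^{-1/2})/28$ and $N=n-n_0$. Suppose $\mathrm{TV}(M^N_\tau,M^N_{\tau-\delta})\le1/16$. Suppose also that, with $M_\tau^N$-probability at least $15/16$, the log-likelihood of $z$ at amplitude $\tau$ has Hessian $\preceq I/2$ throughout the support of $\pi$. Then $\mathcal R(\mathcal P)\ge c_*\tau\delta/6$.*

Part (a) is the classical mixture argument. Part (b) compares two scenarios. In the first, the amplitude is $\tau$ and the generator is exactly right. In the second, the amplitude is $\tau-\delta$, and the generator reports a nearby law that makes its training data look as if the amplitude were $\tau$. The Hessian condition guarantees that such a nearby law exists. This generator always belongs to $\mathcal P$, so projecting it onto the model does not help.

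## 5 Case studies

Let $\mathcal H^s_d$ be the unit ball of the Hölder space $C^s([0,1]^d)$, $s>0$. Constants below depend only on $s$, $d$ and $v_0$.

### 5.1 Separable Hölder functions

Let $\mathcal S^s_d$ consist of the functions in $\mathcal H^s_{2d}$ of the form $f_1(x_1)f_2(x_2)$, with $x_1,x_2\in[0,1]^d$. This class satisfies the entropy condition of Corollary 4 with $p=d/s$.

**Theorem 6.** *For all even $n\ge2$, even $0\le n_0\le n$ and $n^{-1/2}\le r\le1$,*
$$\mathcal R(\mathcal P(\mathcal S^s_d))\asymp n^{-1/2}+\mathcal E\bigl(n^{-s/(2s+d)}\bigr).$$

Thus Corollary 4 cannot be improved in general for any $p>0$.

### 5.2 Ordinary Hölder functions

For the full Hölder ball, second-order U-statistics can improve on Corollary 4. They reduce the required hold-out, but do not always remove it.

**Theorem 7.** *Let $\mathcal P_u$ consist of the members of $\mathcal P(\mathcal H^s_d)$ with uniform $X$. In the same range of $n$, $n_0$ and $r$,*
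$$\mathcal R(\mathcal P_u)\asymp\inf_{K\ge n}\Bigl\{\frac{\sqrt K}{n}+\mathcal E(K^{-s/d})\Bigr\}.$$

At $r=1$, this is the rate $n^{-1/2}+n^{-4s/(4s+d)}$ of Robins et al. (2008, 2009).

**Summary.** Put $\beta=s/(2s+d)$ in the first model and $\beta=s/d$ in the second. In both, root-$n$ estimation is possible exactly when $\mathcal E(n^{-\beta})=O(n^{-1/2})$. For Theorem 7, this is because the first term forces $K=O(n)$. The condition always holds if $\beta\ge1/4$. For $\beta<1/4$ and $r=n^{-\alpha}$, it gives three regimes.

| Accuracy of the generator | Hold-out needed for root-$n$ estimation |
|---|---|
| $0\le\alpha<1/4$ | no size suffices |
| $1/4\le\alpha<1/2-\beta$ | $n_0\gtrsim n^{1-2\beta}$ is necessary and sufficient |
| $1/2-\beta\le\alpha\le1/2$ | none |

The required hold-out does not shrink gradually as $\alpha$ increases. For example, when $\beta=1/6$, it stays at order $n^{2/3}$ for $1/4\le\alpha<1/3$ and drops to zero at $\alpha=1/3$.

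## 6 Discussion

The $n^{-1/4}$ condition on a generator presupposes held-out data. In our two models with $\beta<1/4$, a generator trained on every record must meet the stricter rate $n^{-(1/2-\beta)}$. A hold-out of order $n^{1-2\beta}$, a vanishing fraction of the sample, restores the usual condition.

These results have several limitations. Condition (1) concerns the joint distribution, so it is stronger than a rate for the conditional means alone. This strengthens the lower bounds and restricts the upper bounds. The minimax procedures use knowledge of $r$ and of the function class, and we assume bounded variables.

The lower bounds are worst-case statements. As in other structure-agnostic results, the training algorithm need only be accurate at the true distribution, which models an unknown inductive bias. A particular DGM may be stable enough to need no hold-out. We report no experiments, and do not claim to explain the undercoverage observed by Decruyenaere et al.

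Finally, we have studied the error in the released generator. The analyst's sampling error comes on top of it and is subject to the usual conditions. Neither correction provides a privacy guarantee.

## A Appendix

### A.1 Elaboration on the regression coefficient

Write $\kappa=\mathrm{KL}(Q\|P)$, which we may take to be finite. Let $q,p$ be densities of $Q,P$ with respect to a common measure, so that $\int(\sqrt q-\sqrt p)^2\le\kappa$. We have
$$q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2,\qquad p\le2q+2(\sqrt q-\sqrt p)^2.$$
Hence, for every bounded $f$,
$$|(Q-P)f|\le2\|f\|_P\sqrt\kappa+\|f\|_\infty\kappa,\qquad\|f\|_P^2\le2\|f\|_Q^2+2\|f\|_\infty^2\kappa. \tag{6}$$

We now verify (2), taking all conditional means to be $[-1,1]$-valued. Pinsker's inequality given $X$ and the chain rule yield $\|a_Q-a_P\|_Q^2\le2\kappa$. By (6), also $\|a_Q-a_P\|_P^2\lesssim\kappa$. The same bounds hold for $\mu$. Therefore
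$$Q\{(A-a_P)(Y-\mu_P)\}=\Gamma(Q)+Q\{(a_Q-a_P)(\mu_Q-\mu_P)\}=\Gamma(Q)+O(\kappa),$$
and likewise $Q(A-a_P)^2=V(Q)+O(\kappa)$. Pinsker's inequality and boundedness now give
$$|\Gamma(Q)-\Gamma(P)|+|V(Q)-V(P)|\lesssim\sqrt\kappa.$$

Since $E_Q(|A-a_Q|\mid X)=1-a_Q^2$, we have $|\Gamma(Q)|\le V(Q)$, and so $|\theta(Q)|\le1$. The identity
$$V(P)\{\theta(Q)-\theta(P)\}=\Gamma(Q)-\Gamma(P)+\theta(Q)\{V(P)-V(Q)\}$$
then gives $|\theta(Q)-\theta(P)|\lesssim\sqrt\kappa$. Consequently,
$$V(P)\,Q\phi=V(Q)\{\theta(Q)-\theta(P)\}+O(\kappa)=V(P)\{\theta(Q)-\theta(P)\}+O(\kappa).$$
This is the first part of (2). The second follows because $\Phi$ is bounded and Lipschitz in $(a(X),\mu(X),t,v)\in[-1,1]^3\times[v_0,\infty)$.

### A.2 Derivation of the upper bounds

**Proof of Theorem 1.** Put $f=g_j-\phi$ and $e=\phi_{\widehat P}-\phi$. Adding $\theta(\widehat P)-\theta(P)$ to the $j$th summand of $b_\lambda$ gives
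$$\mathbb P_{I_j}\phi+R+(\mathbb P_{I_j}-P)f+(1-\lambda)(P-\widehat P)f+\lambda(P-\widehat P)e+\lambda(\mathbb P_{I_j\cap H}-P)(e-f).$$
The leading terms average to $\mathbb P_n\phi$ over $j$, and $E|R|\le Br^2$. By (6) and Cauchy–Schwarz,
$$E|(P-\widehat P)f|\lesssim r\rho+r^2,\qquad E|(P-\widehat P)e|\lesssim r^2.$$
These two bounds require no independence. Next, $f$ is independent of the records in $I_j$, and $e$ is independent of those in $H$. Conditional variance bounds give
$$E|(\mathbb P_{I_j}-P)f|\lesssim\frac\rho{\sqrt n},\qquad E|(\mathbb P_{I_j\cap H}-P)(e-f)|\lesssim\frac{r+\rho}{\sqrt{n_0}}.$$
Summing, and using $n_0\le n$, proves both claims. ∎

**Proof of Theorem 2.** Put $f=g-\phi$. In view of (3) and (6), it suffices to bound $E|(\mathbb P_n-P)f|$.

Let $J$ be the joint law of the original records, the auxiliary records and the learner's independent seed. Let $J_0$ be the law under which the auxiliary records are instead an independent sample from $P$. The chain rule and convexity give
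$$\mathrm{KL}(J\|J_0)\le E\,\mathrm{KL}(\widehat P^{\otimes k}\|P^{\otimes k})\le kr^2 .$$
Under $J_0$, $f$ is independent of the original records, and $|f-Pf|\le4B$. Since $e^x\le1+x+x^2$ for $|x|\le1$, every $0<t\le1/(4B)$ satisfies
$$E_{J_0}\exp\bigl\{nt|(\mathbb P_n-P)f|-nt^2\|f\|_P^2\bigr\}\le2 .$$
The Donsker–Varadhan inequality $E_JZ\le\mathrm{KL}(J\|J_0)+\log E_{J_0}e^Z$ yields
$$E|(\mathbb P_n-P)f|\le t\rho^2+\frac{kr^2+\log2}{nt}\le t\rho^2+\frac{\omega^2}t .$$
At $t=\min\{\omega/\rho,1/(4B)\}$, this is at most $2\rho\omega+4B\omega^2$. ∎

**Proof of Corollary 4.** Take a $[-1,1]$-valued $\rho$-net $\mathcal N$ of $\mathcal F$ with $1+\log|\mathcal N|\lesssim n\rho^2$. Given $k\ge n/2$ independent records from any $Q$, let $\check a,\check\mu$ be the least squares fits in $\mathcal N$. On the same records, let $\check\Gamma$ be the mean product of residuals. Let $\check V$ be the larger of $v_0$ and the mean squared residual of $A$, and let $\check\theta$ be $\check\Gamma/\check V$ clipped to $[-1,1]$. We claim that $g=\Phi(\check a,\check\mu,\check\theta,\check V)$ satisfies
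$$E\|g-\phi\|_P^2\lesssim\rho^2+\kappa,\qquad\kappa=\mathrm{KL}(Q\|P). \tag{7}$$

The oracle inequality for least squares over a finite bounded class (Györfi et al., 2002, Theorem 7.1) states that
$$E\|\check a-a_Q\|_Q^2\le2\min_{a\in\mathcal N}\|a-a_Q\|_Q^2+C(1+\log|\mathcal N|)/k .$$
Together with Appendix A.1, it gives $E\|\check a-a_P\|_P^2\lesssim\rho^2+\kappa$, and likewise for $\check\mu$.

The difference $\check\Gamma-\Gamma(P)$ has three parts:

- The deviation of the empirical mean from its $Q$-mean has mean square $\lesssim\rho^2$, by Hoeffding's inequality and a union bound over $\mathcal N^2$.
- The change from $Q$ to $P$ is $O(\sqrt\kappa)$.
- The remaining part is $P\{(\check a-a_P)(\check\mu-\mu_P)\}$, which is at most $2\|\check a-a_P\|_P$ in absolute value.

The same argument applies to $\check V$, and Lipschitz continuity proves (7).

If $r\le\rho$, apply Theorem 1, using (7) with $Q=P$ and choosing $\lambda=1$ exactly when $n_0^{-1/2}<r$. For $b_{\rm syn}$, apply (7) conditionally on $Q=\widehat P$ and use Theorem 2.

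If $r>\rho$, ignore the generator. Fit $\check a,\check\mu$ on $I_1$, and average the residual products and squares on $I_2$. The conditional biases are $P\{(\check a-a_P)(\check\mu-\mu_P)\}$ and $\|\check a-a_P\|_P^2$. The ratio, clipped as above, therefore has error $\lesssim n^{-1/2}+\rho^2\le n^{-1/2}+\mathcal E(\rho)$. ∎

### A.3 Note on large auxiliary samples

**Proof of Proposition 3.** Let $X$ be uniform on $[0,1]$ and independent of $(A,Y)\in\{-1,1\}^2$, where $P(A=a,Y=y)=(1+ay/2)/4$. Then $\theta(P)=1/2$ and $\phi=AY-1/2$.

Divide $[0,1]$ into $n^5$ equal cells. With probability $1-\gamma$, the generator samples from $P$. Otherwise, it picks $i$ uniformly, draws $X$ uniformly from the cell of $X_i$, copies $Y_i$, and draws $A$ as a fair sign. This second component has density at most $4n^5$ relative to $P$, so convexity gives (1). Moreover, $a_{\widehat P}=0$ and $\theta(\widehat P)=\widehat P(AY)$.

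(a) With probability tending to one, the $X_i$ occupy distinct cells. Then $\mu_{\widehat P}(X_i)=wY_i$, where
$$w=\frac{\gamma/n}{\gamma/n+(1-\gamma)n^{-5}}\ge1-n^{-2}.$$
The shift sets the coefficient to
$$\frac{\mathbb P_n\{(A-a_{\widehat P})(Y-\mu_{\widehat P})\}}{\mathbb P_n(A-a_{\widehat P})^2}=(1-w)\,\mathbb P_n(AY),$$
which tends to zero.

(b) Let $\check\mu(x)$ be the outcome of the first auxiliary record in the cell of $x$, or zero if there is none. Put $g=\phi-A\check\mu(X)$. Then $\|g-\phi\|_P^2\le k/n^5\le n^{-2}$ and
$$\theta(\widehat P)+b_{\rm syn}=\mathbb P_n\{AY-A\check\mu(X)\}.$$
Condition on all covariates and on the origin of each auxiliary record. The mean of $A_1\check\mu(X_1)$ is $1/2$ if the first auxiliary record in that cell was copied from record 1, and zero otherwise. With probability at least $1/2$, $X_1$ is the only original covariate in its cell. Given this, the former event has probability at least $w\{1-(1-\gamma/n)^k\}\gtrsim\min(1,k\gamma/n)$. ∎

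### A.4 Derivation of the lower bound

**Proof of Theorem 5.** Write $\mathcal R=\mathcal R(\mathcal P)$. First compare $P_0$ with the law of density $1+t\,ay$ at $t=1/(2\sqrt n)$, and let the generator output $P_0$ in both cases. The divergence is $-\frac12\log(1-t^2)\le t^2\le r^2$, the samples are within total variation $1/2$, and the coefficients differ by $t$. Hence $\mathcal R\ge t/4=1/(8\sqrt n)$.

Next consider two scenarios $e=0,1$. In scenario $e$, the truth is $P_{f_e}$, where $f_e=t_eh_{z_e}$, $0\le t_e\le\tau$ and $z_e\sim\pi$. The training algorithm may depend on $z_e$ and must satisfy (1). Suppose the scenarios can be coupled so that all $n$ records and $\widehat P$ agree with probability at least $1/2$. Using a common seed for $T$, the triangle inequality, (4) and (5) give
$$2\mathcal R\ge E\Bigl[\bigl|\|f_0\|_2^2-\|f_1\|_2^2\bigr|\,;\text{ agreement}\Bigr]\ge\frac{c_*}2|t_0^2-t_1^2|-\frac{4\tau^2}{\sqrt D}.$$
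Since $4\tau^2/\sqrt D\le1/(8\sqrt n)\le\mathcal R$, it follows that
$$\mathcal R\ge c_*|t_0^2-t_1^2|/6. \tag{8}$$

For (a), take amplitudes $0$ and $t$, let the generator output $P_0$, and couple the samples maximally. Condition (1) follows from (4), so (8) applies.

For (b), take $t_0=\tau$ and $t_1=\tau-\delta$, so that $t_0^2-t_1^2\ge\tau\delta$. We build the coupling in four steps.

*Training records.* Couple $\mathcal T_e\sim M^N_{t_e}$ maximally. Let $\Omega$ be the event that $\mathcal T_0=\mathcal T_1$ and that the Hessian condition holds for $\mathcal T_0$. Then $\Pr(\Omega)\ge7/8$.

*True distributions.* Let $\pi_e(\cdot|\mathcal T)$ be the posterior at amplitude $t_e$. On $\Omega$, draw $(z_0,z_1)$ from a coupling of the two posteriors that is optimal for the quadratic Wasserstein distance $W_2$. A measurable choice exists (Villani, 2009, Corollary 5.22). Off $\Omega$, draw them independently from their posteriors. In each scenario, $(z_e,\mathcal T_e)$ then has the required joint law.

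We use Talagrand's inequality in the following form (Otto and Villani, 2000; Bobkov and Ledoux, 2000). If $\nu$ has density $e^{-U}$ on a convex set and $\nabla^2U\succeq\eta I$, then $W_2^2(\nu',\nu)\le(2/\eta)\mathrm{KL}(\nu'\|\nu)$ for every $\nu'$.

On $\Omega$, this applies to $\pi_0(\cdot|\mathcal T_1)$ with $\eta=1/2$, because the prior contributes $I$ to the Hessian of $U$. The expected divergence between the posteriors is at most that between the joint laws of $(z,\mathcal T)$, which is at most $4n\delta^2$ by (4). Thus
$$E\bigl[|z_0-z_1|^2;\Omega\bigr]\le4\,E\,\mathrm{KL}\{\pi_1(\cdot|\mathcal T_1)\,\|\,\pi_0(\cdot|\mathcal T_1)\}\le16n\delta^2 .$$
As $f_0-f_1=\tau(h_{z_0}-h_{z_1})+\delta h_{z_1}$, condition (5) gives
$$E\bigl[\|f_0-f_1\|_2^2;\Omega\bigr]\le\frac{64n\tau^2}{D}\delta^2+2\delta^2\le3\delta^2 .$$
By Markov's inequality, $\Omega'=\Omega\cap\{\|f_0-f_1\|_2^2\le24\delta^2\}$ has probability at least $3/4$. On $\Omega'$, we have $\mathrm{KL}(P_{f_0}\|P_{f_1})\le96\delta^2\le r^2$.

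*Generators.* In scenario 0, output $P_{f_0}$. In scenario 1, output $P_{f_0}$ on $\Omega'$ and $P_{f_1}$ otherwise. For almost every fixed $z_e$, the conditional law of the output given $(z_e,\mathcal T_e)$ is a randomised training algorithm. Its divergence from the truth is almost surely at most $r^2$.

*Held-out records.* Given everything so far, draw them from a maximal coupling of $P_{f_0}^{\otimes n_0}$ and $P_{f_1}^{\otimes n_0}$. Within scenario $e$ and given $z_e$, they have the correct law and are independent of the training records and the generator. On $\Omega'$, Pinsker's inequality bounds their probability of disagreement by $(48n_0\delta^2)^{1/2}\le1/4$.

All observed quantities therefore agree with probability at least $9/16$, and (8) proves (b). ∎

### A.5 Case studies

Fix a nonzero smooth function $\psi$ with compact support in $(0,1)^d$ and $0\le\psi\le1$, and put $c_\psi=\int\psi^2$. Divide $[0,1]^d$ into $D=L^d$ equal cubes. Let $\psi_j$ be $\psi$ rescaled to cube $j$, with its height unchanged. Let $\sigma^2$ be the variance of a coordinate under $\pi$.

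In each case we choose $\rho\le1$ and $L=\lceil\rho^{-1/s}\rceil$, and apply Theorem 5 with
$$\tau=c\rho,\qquad t=c\min(r,\rho),$$
where $c\le1/8$ is a sufficiently small constant. The shapes below have $j$th derivatives of order $O(L^j)$, and hence Hölder norm $O(L^s)$. For small $c$, the model therefore contains all the required distributions. Since $t^2+\tau\delta\gtrsim\mathcal E(\rho)$, verifying the hypotheses of (a) and (b) proves $\mathcal R\gtrsim n^{-1/2}+\mathcal E(\rho)$.

#### A.5.1 Proof of Theorem 6

*Upper bound.* For nonzero $f\in\mathcal S^s_d$, let $x^*$ maximise $|f|$. Put $F_0=f(x^*)$, $F_1=f(\cdot,x_2^*)$ and $F_2=f(x_1^*,\cdot)$. Then $f=F_1F_2/F_0$, with $F_1,F_2\in\mathcal H_d^s$ and $|F_1|,|F_2|\le|F_0|$. If the triples of $f$ and $f'$ are within $\epsilon$ in sup norm, then
$$|f-f'|\le\frac{|F_1-F_1'||F_2|}{|F_0|}+\frac{|F_1'F_2||F_0-F_0'|}{|F_0F_0'|}+\frac{|F_1'||F_2-F_2'|}{|F_0'|}\le3\epsilon .$$
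The classical sup-norm entropy bound $O(\epsilon^{-d/s})$ for $\mathcal H_d^s$ thus carries over to $\mathcal S^s_d$, and Corollary 4 applies.

*Shapes.* Take $\rho=n^{-s/(2s+d)}$, so that $n\rho^2\le D\le2^dn\rho^2$ and $n\tau^2\le c^2D$. For $z=(u,v)\in[-1,1]^{2D}$, let
$$h_z(x)=\Bigl\{\sum_ju_j\psi_j(x_1)\Bigr\}\Bigl\{\sum_lv_l\psi_l(x_2)\Bigr\}.$$
Then
$$\langle h_z,h_{z'}\rangle=\frac{c_\psi^2\langle u,u'\rangle\langle v,v'\rangle}{D^2},\qquad\|h_z-h_{z'}\|_2\le\frac{|u-u'|+|v-v'|}{\sqrt D}.$$
Hence (5) holds with $c_*=c_\psi^2\sigma^4$.

*Total variation.* We use the second moment method for spiked matrices (Perry et al., 2018). For independent $z,z'\sim\pi$, the variables $\xi=\langle u,u'\rangle/\sqrt D$ and $\zeta=\langle v,v'\rangle/\sqrt D$ are independent and 1-sub-Gaussian. For any amplitude $t'\le\tau$ and any $N\le n$, put $\eta=2Nt'^2c_\psi^2/D\le2c^2$. Then
$$1+\chi^2(M^N_{t'}\|M_0^N)=E\bigl(1+2t'^2\langle h_z,h_{z'}\rangle\bigr)^N\le Ee^{\eta\xi\zeta}\le Ee^{\eta^2\xi^2/2}\le(1-\eta^2)^{-1/2}.$$
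For small $c$, all these mixtures are within total variation $1/32$ of $P_0^{\otimes N}$. This verifies both total variation conditions.

*Hessian.* Let training record $i$ fall in the pair of cubes $(j_i,l_i)$, and put
$$w_i=(A_i+Y_i)\psi_{j_i}(X_{i1})\psi_{l_i}(X_{i2}),\qquad q_i=\tau w_iu_{j_i}v_{l_i}.$$
The log-likelihood is $\ell(z)=\sum_i\log(1+q_i)$, with $|q_i|\le2\tau\le1/2$. The pure second derivatives of the $i$th summand are nonpositive. Its mixed derivative is $\tau w_i(1+q_i)^{-2}$, which is within $24\tau^2$ of $\tau w_i$.

Let $\Xi=\sum_iw_ie_{j_i}e_{l_i}^\top$, where the $e_j$ are the standard basis vectors. Let $N_1$ be the largest number of records sharing a row or column index. Then, for all $z$,
$$\nabla^2\ell(z)\preceq(\tau\|\Xi\|_{\rm op}+24\tau^2N_1)\,I .$$

We bound the right-hand side under $P_0^{\otimes N}$. Let $N_2$ be the largest number of records sharing both indices. A binomial variable $Z$ satisfies $\log Ee^Z\le2EZ$, so
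$$EN_1\le2n/D+\log(2D),\qquad EN_2\le2n/D^2+2\log D.$$
Given the covariates and the $|w_i|$, the signs of the nonzero $w_i$ are independent and fair. By Jensen's inequality, replacing them with standard normals bounds $E\|\Xi\|_{\rm op}$ up to a factor $\sqrt{\pi/2}$.

Bandeira and van Handel (2016, Theorem 3.1) show that a $D\times D$ matrix with independent $N(0,\sigma_{jl}^2)$ entries has expected operator norm at most a universal constant times
$$\max_j\Bigl(\sum_l\sigma_{jl}^2\Bigr)^{1/2}+\max_l\Bigl(\sum_j\sigma_{jl}^2\Bigr)^{1/2}+\max_{j,l}\sigma_{jl}\sqrt{\log D}.$$
Since $n/D$ grows as a positive power of $n$, this gives
$$E\|\Xi\|_{\rm op}\lesssim\sqrt{EN_1}+\sqrt{EN_2\log D}\lesssim\sqrt{n/D}.$$
Thus $E(\tau\|\Xi\|_{\rm op}+24\tau^2N_1)\le Cc$, with $C$ independent of $c$. For small $c$, Markov's inequality shows that the Hessian condition fails with probability at most $1/32$ under $P_0^{\otimes N}$. It therefore fails with probability at most $1/16$ under $M^N_\tau$. ∎

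#### A.5.2 Proof of Theorem 7

*Upper bound.* Fix $K\ge n$ and put $\rho=K^{-s/d}$. Let $\Pi$ be the $L_2$ projection onto piecewise polynomials of degree $\lceil s\rceil-1$ on $\lceil K^{1/d}\rceil^d$ equal cubes, and write $f^\perp=f-\Pi f$. Abbreviate $a=a_P$ and $\mu=\mu_P$, so that $\|a^\perp\|_2,\|\mu^\perp\|_2\lesssim\rho$. We have
$$\Gamma(P)=P(AY)-\langle\Pi a,\Pi\mu\rangle-\langle a^\perp,\mu^\perp\rangle .$$
Estimate the first term by its sample mean. As in Robins et al. (2008), estimate the second without bias by
$$\frac1{n(n-1)}\sum_{i\ne j}A_i\,\Pi(X_i,X_j)\,Y_j,$$
where $\Pi(\cdot,\cdot)$ is the projection kernel. The first-order projections of this U-statistic have bounded second moments, and $\iint\Pi^2\lesssim K$. By Hoeffding's decomposition, its variance is $\lesssim1/n+K/n^2\lesssim K/n^2$.

Let $\hat a,\hat\mu$ be the generator's conditional means. Their mean squared $L_2$ errors are $O(r^2)$ by Appendix A.1. For the third term, consider the estimates
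$$0,\qquad\langle\hat a^\perp,\hat\mu^\perp\rangle,\qquad\mathbb P_H\{A\hat\mu^\perp(X)+Y\hat a^\perp(X)\}-\langle\hat a^\perp,\hat\mu^\perp\rangle .$$
The last has conditional bias $-\langle\hat a^\perp-a^\perp,\hat\mu^\perp-\mu^\perp\rangle$. Their expected errors are therefore at most constant multiples of
$$\rho^2,\qquad r\rho+r^2,\qquad r^2+(r+\rho)/\sqrt{n_0},$$
respectively. The smallest of these is $\lesssim\mathcal E(\rho)$. Treat $V(P)=1-\langle a,a\rangle$ in the same way, take the clipped ratio, and optimise over $K$.

*Lower bound.* If $\mathcal E(n^{-s/d})\le n^{-1/2}$, the two-point bound $\mathcal R\ge1/(8\sqrt n)$ from Appendix A.4 suffices. Otherwise, by continuity, some $K\ge n$ satisfies $\sqrt K/n=\mathcal E(\rho)$ with $\rho=K^{-s/d}$. It then suffices to show that $\mathcal R\gtrsim\mathcal E(\rho)$.

Here $D\ge K\ge n$, so $n\tau^2\le D/64$. The shapes $h_z=\sum_jz_j\psi_j$ satisfy (5) with $c_*=c_\psi\sigma^2$. The log-likelihood is concave in $z$, so the Hessian condition always holds.

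Given the covariates, the mixture factorises over cubes. In a cube with $j$ records, its density relative to $P_0$ at amplitude $t'\le\tau$ is
$$m_{t'}=E\prod_{i=1}^j(1+t'z_1w_i)\ge2^{-j},$$
where $w_i$ is $A_i+Y_i$ times the bump at $X_i$, so that $|w_i|\le2$. Odd moments of $z_1$ vanish. For even $l\ge2$ and $t_0,t_1\in[0,1/4]$, we have $|t_0^l-t_1^l|\le|t_0^2-t_1^2|$. Expanding the product gives
$$|m_{t_0}-m_{t_1}|\le3^j\,|t_0^2-t_1^2|\,1\{j\ge2\}.$$
The chi-squared divergence in that cube is thus at most $18^j(t_0^2-t_1^2)^2\,1\{j\ge2\}$. For $N\le n$, a cube contains $j$ records with probability at most $(n/D)^j/j!$. Summing over cubes and using $n\le D$,
$$\mathrm{KL}(M_{t_1}^N\|M_{t_0}^N)\le e^{18}(t_0^2-t_1^2)^2\,n^2/D .$$
Both amplitude pairs, $(0,t)$ and $(\tau,\tau-\delta)$, satisfy $|t_0^2-t_1^2|\le2c\,\mathcal E(\rho)\le2c\sqrt D/n$. For small $c$, Pinsker's inequality gives both total variation conditions of Theorem 5. ∎
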